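# The critical network size for the diffusion limit of marked point processes generated by crossings of Stein processes. Applications to synchronous firing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ identical, non-interacting Stein neurons with reset on a fixed time interval. They receive private Poisson inputs and a common Poisson input, with jumps $\pm1/n$ and correlation $\rho\in(0,1)$. For fixed $k$, their marked process of crossing times is known to converge to that of an Ornstein–Uhlenbeck network. We determine how fast $k$ may grow. Let $k=n^{\alpha+o(1)}$ and $\alpha_2=\pi/(2\arccos(-\rho))$. If $\alpha<\alpha_2$, the networks can be coupled so that, with probability tending to one, all spikes come in the same order, at times differing by at most $1/n$. If $\alpha>\alpha_2$, every coupling fails, because some Stein neurons fire simultaneously. We also find the size of the largest simultaneous volley. It increases by unit steps at finitely many values of $\alpha$, stays bounded below an exponent $\alpha_*\in(1,2)$, and equals $n^{\alpha-\alpha_*+o(1)}$ above it.

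## 1. Introduction

Diffusion limits replace many small synaptic inputs by Gaussian noise. For one Stein neuron, the first passage time (FPT) converges to that of an Ornstein–Uhlenbeck (OU) process [2]. Tamborrino, Sacerdote and Jacobsen [1] extended this to a fixed number of neurons with shared inputs and reset. They mark each crossing time with the set of neurons that fire, and they prove convergence of the finite dimensional distributions of the marked process. In the limit every mark is a single neuron. A network, however, may be large compared with the inverse of its synaptic weight, and it is then unclear whether the conclusion survives.

Several related facts are known. Shared inputs of finite amplitude produce exact coincidences, which were computed numerically for two neurons in [3]. Binned population counts under common noise are studied in [4], and mean-field limits of diffusion networks in [5]. The conditional law of a Brownian FPT given a common noise is singular in time, by Krylov [6] for strong common noise and by Benjamini and Shamov [7] in general. Mallein and Miłoś [8] found the almost sure persistence exponent above a frozen Brownian wall. The integer moments of that survival probability are exit probabilities from cones, which are classical in pursuit problems [9, 10, 11]. To our knowledge, neither the admissible network size nor the size of the largest volley has been determined.

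The first aim of this paper is to find the exact growth exponent up to which the theorem of [1] extends, for identical neurons forming one input cluster (Theorem 1). The positive half concerns all spikes in $[0,T]$, and their order is matched exactly. We reveal each spike time only as accurately as its neighbours require, and we bound the Hellinger cost of each refinement. Dyadic Hellinger decompositions are used in Le Cam theory [12], and the product structure that we exploit is familiar from communication protocols [13].

The second aim is to describe how the limit fails (Theorem 2). The thresholds for volleys of $m$ neurons become constant from some $m$ on. This is a freezing transition in the sense of Derrida and Spohn [14], and our lower bound adapts the embedded branching process method of Biggins [15].

Sections 2 and 3 introduce the model and the exponents, with proofs in the Appendix. The main results are stated in Section 4, proved in Section 5 and interpreted in Section 6.

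## 2. Stein and Ornstein–Uhlenbeck networks with common input

Fix $\theta>0$, $\mu\ge0$, $\rho\in(0,1)$, a boundary $B>0$, a reset value $r<B$ and a horizon $T>0$. Put $b=B-r$. Let $N_j^+,N_j^-$ ($1\le j\le k$) and $M^+,M^-$ be independent Poisson processes with intensities
$$\mu n+\tfrac{1-\rho}2n^2,\qquad \tfrac{1-\rho}2n^2,\qquad \tfrac\rho2n^2,\qquad \tfrac\rho2n^2 .$$
Let $W$ and $V_1,\dots,V_k$ be independent Wiener processes with variances $\rho$ and $1-\rho$. Set
$$Z_j(t)=\tfrac1n\,(N_j^+-N_j^-+M^+-M^-)(t)-\mu t,\qquad S_j=W+V_j .$$
The Stein and OU neurons start at $r$ and solve
$$dX_j=(\mu-X_j/\theta)\,dt+dZ_j,\qquad dY_j=(\mu-Y_j/\theta)\,dt+dS_j .$$
A neuron that crosses $B$ *fires* and is reset to $r$. This is the model of [1], with the parameters suggested there and the single cluster $\{1,\dots,k\}$. We write $G_j$ for the solution of the second equation without reset.

Let $(t_{i;n},\eta_{i;n})_i$ list the firing times of the Stein network in $[0,T]$, together with the sets of neurons that fire. Define $(t_i,\eta_i)_i$ likewise for the OU network. The lists *match* if they have equal length and
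$$\eta_{i;n}=\eta_i,\qquad |t_{i;n}-t_i|\le1/n\qquad\text{for all }i .$$
Let $\Delta_n$ be the infimum, over all couplings, of the probability that they do not match. Let $K_n$ be the largest of the numbers $|\eta_{i;n}|$, with $K_n=1$ if there is no spike.

Throughout, $n$ is large, $k$ is at most a power of $n$, and
$$\lambda=\log n,\qquad \tau=\lambda^{-3},\qquad \varepsilon=\lambda^7/n .$$
We write $x\lesssim y$ for $x\le n^{o(1)}y$, uniformly in $k$ and in the times and levels involved. *Negligible* means $O(n^{-D})$ for every $D$.

**Lemma 1.** *The networks can be coupled as follows. The common inputs $(M^\pm,W)$ and the private inputs $(N_j^\pm,V_j)$, $j\le k$, are independent, and the latter are identically distributed. Each has independent increments over the blocks $[i\tau,(i+1)\tau]$. The event $\Omega_j$ that*
$$|Z_j(t)-S_j(t)|\le\lambda^6/n,\qquad |S_j(t)-S_j(s)|\le\lambda\sqrt{t-s}+1/n\qquad(0\le s\le t\le T+1)$$
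*has negligible complement. On $\Omega_j$, for $U\in\{X_j,Y_j\}$ and $t\le T$:*

*(a) If $U(t)\ge B-b/4$ or $U$ fires at $t$, then $t>3\tau$, and on $[t-3\tau,t)$ the neuron does not fire and stays above $B-b/2$. If $U$ fires at $t$, then $U(t-u)\ge B-2\lambda\sqrt u-\varepsilon$ for $0<u\le3\tau$.*

*(b) Let $s_1<s_2<\cdots$ be the spike times of $U$, with $s_0=0$, and let $|l_i-s_i|\le1/n$ for $i<m$. Then on $[s_{m-1},s_m]$, taking the value before the reset at $s_m$, the process $U$ is within $\varepsilon$ of*
$$G^{(m)}(t)=G_j(t)-b\sum_{1\le i<m}e^{-(t-l_i)/\theta}. \tag{1}$$

We work under this coupling unless another is specified. Let $\mathcal G$ be the $\sigma$-field of the common inputs, and write $P_{\mathcal G},E_{\mathcal G}$ for conditioning on it. Given $\mathcal G$, the neurons are independent and identically distributed.

## 3. The FPT problem with common input: preliminaries

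Let $S=W+V$, with $V$ distributed as $V_1$. For $\phi(0)=0$ put $\|\phi\|^2=(1-\rho)^{-1}\int\phi'^2$. If an event $E$ implies $V+\phi\in A$, the Cameron–Martin formula and the Gaussian tail bound give, for every $x>0$,
$$P(V\in A)\ \ge\ e^{-x\|\phi\|-\|\phi\|^2/2}\,\big(P(E)-e^{-x^2/2}\big). \tag{2}$$
We always apply this conditionally on the common inputs. Define
$$Q(t)=P(S\ge-1\text{ on }[0,t]\mid W),\qquad R(t,z)=P(S\ge-1\text{ on }[0,t],\ S(t)\ge z\mid W).$$
Take $\phi(u)=(z+1)u/t$ and $e^{-x^2/2}=Q(t)/2$ in (2). For each $\gamma>0$ this gives
$$c_\gamma Q(t)^{1+\gamma}\le R(t,z)\le Q(t)\qquad(t\ge1,\ 0\le z\le2\sqrt t). \tag{3}$$

**Lemma 2.** *The limit*
$$p(q)=-\lim_{t\to\infty}\frac{\log E\,Q(t)^q}{\log\sqrt t},\qquad q\ge0,$$
*exists and is concave and nondecreasing. Moreover $p(0)=0$, $p(1)=1$ and $p(2)=\pi/\arccos(-\rho)\in(1,2)$. As $q\to\infty$, $p(q)\to\infty$ and $p(q)/q\to0$.*

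**Lemma 3.** *Let $a,J\ge0$ satisfy $p(q)\le aq+J$ for all $q\ge0$, and let $\gamma>0$. There are arbitrarily large integers $L$ with $P\big(Q(L^2-1)\ge L^{-a-\gamma}\big)\ge L^{-J-\gamma}$.*

Set
$$\zeta(q)=p(q)+q-2,\qquad \alpha_m=\max_{1\le q\le m}\frac{\zeta(q)}q,\qquad \alpha_*=\max_{q\ge1}\frac{\zeta(q)}q .$$
We have $\zeta(q)/q=1+(p(q)-2)/q$, and $p(q)\le q$ for $q\ge1$. By Lemma 2 the last maximum is therefore attained, $1<\alpha_*<2$, and the smallest maximizer $q_*$ exceeds $2$. By concavity, $\zeta(q)/q$ increases strictly on $[1,q_*]$. If $m_*\ge2$ is the largest integer below $q_*$, then
$$\frac{\pi}{2\arccos(-\rho)}=\alpha_2<\dots<\alpha_{m_*}<\alpha_{m_*+1}=\alpha_{m_*+2}=\dots=\alpha_* .$$

## 4. Main results on the convergence of the marked point process

We need four lemmas, proved in Section 5. Let
$$D_j(t,y)=\{S_j(t)-S_j(t-u)\ge-y\ \text{ for all }0\le u\le\tau\}.$$
By time reversal and scaling, $P_{\mathcal G}(D_j(t,y))$ has the law of $Q(\tau/y^2)$.

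**Lemma 4.** *Let $U\in\{X_j,Y_j\}$, $3\tau<t\le T$ and $\varepsilon\le y\le b/4$. Then*
$$P_{\mathcal G}(\Omega_j,\ U(t)\ge B-y)\lesssim y\,\big(P_{\mathcal G}(D_j(t,2y))+e^{-\lambda^2}\big),\tag{4}$$
$$P(\Omega_j,\ U(t)\ge B-y)\lesssim y^2.\tag{5}$$
*If also $i\ne j$, $\frac12n^{-2}\le\delta\le n^{-1}$ and $y\le\ell:=\lambda^8\sqrt\delta$, then*
$$P\big(\Omega_i\cap\Omega_j,\ U(t)\ge B-y,\ Y_i(t-\delta)\ge B-\ell\big)\lesssim y^2\delta^{p(2)/2}.\tag{6}$$

For $t\le3\tau$ the left-hand sides vanish by Lemma 1(a).

Let $\mathcal P$ be a partition of $(0,T]$ into cells $I=(l_I,l_I+|I|]$ with $\frac12n^{-2}\le|I|\le n^{-1}$. The *pattern* of a neuron is the list of its spike counts in these cells. Let $H_j^2(\mathcal P)$ be the squared Hellinger distance between the patterns of $X_j$ and $Y_j$ under $P_{\mathcal G}$, with the convention $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Put $\psi(y)=1$ for $y\le\lambda^{15}/n$, and $\psi(y)=\lambda^{15}/(ny)$ otherwise.

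**Lemma 5.** *Uniformly in $\mathcal P$,*
$$H_j^2(\mathcal P)\lesssim n^{-2}+P_{\mathcal G}(\Omega_j^c)+\sum_{U\in\{X_j,Y_j\}}\sum_{I\in\mathcal P}E_{\mathcal G}\big[\psi(B-U(l_I))^2;\ \Omega_j,\ U\text{ fires in }I\big].$$

Call a pair $h,f>0$ *attainable* if $\zeta(q)\le hq-f$ for all $q\ge0$.

**Lemma 6.** *Let $(h,f)$ be attainable and $T',\gamma>0$. With probability tending to one as $\kappa\downarrow0$, there are at least $\kappa^{-f+\gamma}$ times $t\le T'$, at mutual distances at least $\kappa^2$, such that*
$$P\big(S\le b-\kappa\text{ on }[0,t],\ S(t)\ge b-\kappa\log(1/\kappa)\ \big|\ W\big)\ge\kappa^{h+\gamma}.$$

**Lemma 7.** *Let $(h,f)$ be attainable and $\gamma>0$. Let $\nu$ be the conditional law, given $\mathcal G$, of the first spike time of $X_1$. With probability tending to one, $\nu$ has at least $n^{f-\gamma}$ atoms in $[0,T]$ of mass at least $n^{-h-\gamma}$.*

**Theorem 1 (Critical size).** *For the networks of Section 2 and $k\le n$,*
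$$\Delta_n\lesssim\big(k/n+k^2n^{-\pi/\arccos(-\rho)}\big)^{1/2}.\tag{7}$$
*If $k=n^{\alpha+o(1)}$ with $\alpha>0$, then $\Delta_n\to0$ for $\alpha<\alpha_2$, and $\Delta_n\to1$ for $\alpha>\alpha_2$.*

**Theorem 2 (Largest volley).** *For the Stein network of Section 2, let $k=n^{\alpha+o(1)}$ with $\alpha>0$.*

*(a) For each integer $m\ge2$, $P(K_n\ge m)\to0$ if $\alpha<\alpha_m$, and $P(K_n\ge m)\to1$ if $\alpha>\alpha_m$.*

*(b) $\log K_n/\log n\to\max(\alpha-\alpha_*,0)$ in probability.*

**Remark 4.1.** The negative half of Theorem 1 holds against every approximating model without simultaneous spikes. Correcting the drift, the variance or the boundary of the OU network cannot remove it.

**Remark 4.2.** With probability tending to one, $K_n\le m_*$ for every $\alpha<\alpha_*$, whereas $K_n$ is a positive power of $n$ for every $\alpha>\alpha_*$. A count of $m$-tuples would suggest the thresholds $\zeta(m)/m$. These tend to $1<\alpha_*$, so they are wrong for large $m$.

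## 5. Proof of the main results

### 5.1. Coupling below the critical size

**Proof of Lemma 4.** Let $s\in(t-3\tau,t-2\tau]$ be a block endpoint. On the event in (4), Lemma 1(a) shows that there is no spike in $[s,t]$, and that the drift there is bounded by a constant $C_0$. Hence
$$S_j(t)-S_j(t-u)\ge-2y-C_0u\quad(0\le u\le\tau),\tag{8}$$
$$\Big|e^{-(t-s)/\theta}U(s)+\int_s^te^{-(t-v)/\theta}(\mu\,dv+dS_j(v))-B\Big|\le2y.\tag{9}$$
The variable $\int_s^{t-\tau}e^{-(t-v)/\theta}dV_j(v)$ is Gaussian with variance at least $c\tau$. It is independent of $\mathcal G$, of $U(s)$ and of the increments of $V_j$ after $t-\tau$. Given these, (9) has probability at most $Cy/\sqrt\tau$.

Apply (2) to the reversed increments of $V_j$, with $\phi(u)=C_0u$ and $x=2\lambda$. Since $\|\phi\|=O(\lambda^{-3/2})$, the event (8) has conditional probability at most $2P_{\mathcal G}(D_j(t,2y))+e^{-\lambda^2}$. This proves (4). The reflection principle gives $P(D_j(t,2y))\le Cy/\sqrt\tau$, and (5) follows.

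By (4) and conditional independence, the left side of (6) is
$$\lesssim y\ell\,P\big(D_j(t,2y)\cap D_i(t-\delta,2\ell)\big)$$
up to a negligible term. Outside a negligible event, $S_j(t)-S_j(t-\delta)\le\ell$. The intersection then implies two independent events:

- The increments of $S_j$ backwards from $t$ stay above $-2y$ for a time $\delta$. This has probability at most $Cy/\sqrt\delta$.
- The increments of both $S_i$ and $S_j$ backwards from $t-\delta$ stay above $-3\ell$ for a time $\tau/2$. This has probability $E\,Q(\tau/(18\ell^2))^2\lesssim\ell^{p(2)}$.

Multiplying the bounds gives (6). ∎

**Proof of Lemma 5.** We drop the index $j$ and write $U\sim\pi$ if $U$ has pattern $\pi$. Let $I_1,\dots,I_{\bar m}$ be the occupied cells of $\pi$, with left endpoints $l_1<\dots<l_{\bar m}$. Put $l_0=0$ and $l_{\bar m+1}=T$.

Call $\pi$ *admissible* if all its counts are at most one and $l_m-l_{m-1}>2\tau$ for $1\le m\le\bar m$. Only admissible patterns occur on $\Omega$, so the others contribute at most $2P_{\mathcal G}(\Omega^c)$. There are $e^{O(\lambda^4)}$ admissible patterns. Fix one, and define $G^{(m)}$ by (1).

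*Step 1: an event that forces the pattern.* Let $A(\pi)$ be the event that
$$G^{(m)}<B-\varepsilon\ \text{ on }[l_{m-1},l_m]\quad(m\le\bar m+1),\qquad \sup_{I_m}G^{(m)}>B+\varepsilon\quad(m\le\bar m).$$
These events are disjoint for distinct patterns, as one sees at the first cell where two patterns differ. By Lemma 1(b) and induction on $m$, both $X\sim\pi$ and $Y\sim\pi$ on $A(\pi)\cap\Omega$.

*Step 2: a shift into $A(\pi)$.* Let $y$ be the minimum of $\lambda^{-2}$ and the numbers $B-G^{(m)}(l_m)$, $m\le\bar m$. Let $y_0\ge\lambda^{14}/n$ be a power of two. Consider the event
$$E=\Omega\cap\{U\sim\pi\}\cap\{y_0\le y<2y_0\},$$
and put $u=(y_0/4\lambda)^2$. On $E$ we have the following bounds.

1. $G^{(m)}\le B-b/5$ on $[l_{m-1},l_{m-1}+\tau]$. After $s_{m-1}$ this follows from Lemma 1(a),(b). Before $s_{m-1}$ it follows from $G^{(m)}=G^{(m-1)}-be^{-(t-l_{m-1})/\theta}$.
2. $G^{(m)}\le B+\varepsilon$ on $[s_{m-1},l_m]$, and $G^{(m)}(s_m)\ge B-\varepsilon$, by Lemma 1(b).
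3. $G^{(m)}\le B-y_0/2$ on $[l_m-u,l_m+u]$. Indeed, its distance there from $G^{(m)}(l_m)$ is at most $\lambda\sqrt u+1/n+Cu\le y_0/2$. In particular $s_m>l_m+u$.

Here the statements about $s_m$, and item 3, concern $m\le\bar m$.

Let $g$ be the continuous piecewise linear function that falls from $0$ to $-3\varepsilon$ on $[0,\tau]$, and afterwards equals $-3\varepsilon$ except near $l_1,\dots,l_{\bar m}$. Near $l_m$ it rises to $3\varepsilon$ on $[l_m-u,l_m+u]$, stays there until $l_m+\tau/2$, and returns to $-3\varepsilon$ at $l_m+\tau$. By items 1–3, the path $G+g$ satisfies $A(\pi)$. Since $g(l_m)=0$, it has the same value of $y$ as $G$.

Adding $g$ to $G$ amounts to adding $\phi=g+\theta^{-1}\int_0^{\cdot}g$ to $V$. Because $\bar m\le T\lambda^3$,
$$\|\phi\|^2\le C\lambda^3\varepsilon^2/u\le(\lambda^3\varepsilon/y_0)^2 .$$
Apply (2) with $x=\lambda^3$ and target event $A(\pi)\cap\{y_0\le y<2y_0\}$. The exponential factor is at least $1-\psi(y)$ on $E$. The targets are disjoint as $y_0$ varies, and $\psi(y)=1$ for the values of $y$ that are not covered. Summing over $y_0$ gives
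$$P_{\mathcal G}(A(\pi))\ge E_{\mathcal G}[1-\psi(y);\ \Omega,\ U\sim\pi]-e^{-\lambda^5}.\tag{10}$$

*Step 3: the Hellinger distance.* Let $U$ be whichever of $X,Y$ gives $\pi$ the larger conditional probability $P_\pi$, and let $P'_\pi$ be the smaller one. Step 1 and (10) give $P_\pi-P_\pi'\le d_\pi+e_\pi$, where
$$d_\pi=E_{\mathcal G}[\psi(y);\Omega,U\sim\pi],\qquad e_\pi=P_{\mathcal G}(\Omega^c,U\sim\pi)+P_{\mathcal G}(\Omega^c\cap A(\pi))+e^{-\lambda^5}.$$
Since also $P_\pi-P'_\pi\le P_\pi$, the Cauchy–Schwarz inequality yields
$$\big(\sqrt{P_\pi}-\sqrt{P'_\pi}\big)^2\le\frac{(P_\pi-P'_\pi)^2}{P_\pi}\le\frac{2d_\pi^2}{P_\pi}+2e_\pi\le2E_{\mathcal G}[\psi(y)^2;\Omega,U\sim\pi]+2e_\pi .$$
The sum of the $e_\pi$ is at most $3P_{\mathcal G}(\Omega^c)$ plus a negligible number. By Lemma 1(b),
$$\psi(y)^2\le\psi(\lambda^{-2})^2+4\sum_m\psi(B-U(l_m))^2 .$$
Summing over $\pi$ completes the proof. ∎

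**Proof of (7).** Divide $(0,T]$ into $\lceil nT\rceil$ equal cells of generation $0$. Halving them $d$ times gives the cells of generation $d$, of length $\delta_d$. Let $d^*=O(\lambda)$ be the first generation with $\delta_d\le n^{-2}$.

We associate a *transcript* with each network. At stage $0$, every neuron reports its spike counts in the cells of generation $0$. At stage $d=1,\dots,d^*$, each cell of generation $d-1$ in which at least two neurons fire is halved, and every neuron reports its counts in the halves. Earlier reports determine which cells these are.

Suppose that no neuron fires twice in a cell of generation $0$, and that no two neurons fire in the same cell of generation $d^*$. These conditions can be read from the transcript, and under them equal transcripts imply matching lists. By Lemma 1(a) and (6) with $y=\ell$, the OU network violates them with probability
$$\lesssim k^2\cdot n^2\cdot n^{-2}n^{-p(2)}=k^2n^{-p(2)}.\tag{11}$$
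It remains to bound the total variation distance between the two transcripts.

Condition on $\mathcal G$. The configurations that produce a given history up to stage $d-1$ form a product set $\prod_jC_j$. Given that history, the next reports are therefore independent in both models. Let $\chi_{j,d}$ be the squared Hellinger distance between the two conditional laws of the next report of neuron $j$. A law conditioned on a null set may be chosen arbitrarily.

Total variation is at most the Hellinger distance, whose square is subadditive over products. Coupling stage by stage therefore bounds the distance between the transcripts by
$$\sum_{d=0}^{d^*}\Big(\sum_{j=1}^kE\,\chi_{j,d}\Big)^{1/2},\tag{12}$$
where the history is that of the OU network.

Now fix $j$, and condition also on the $Y_i$ with $i\ne j$. Start from generation $0$ and, for the generations $0,\dots,d-1$ in turn, halve every cell that contains a spike of one of these neurons. Call the resulting partition $\mathcal P_d^j$.

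A cell in which neuron $j$ fires is halved here exactly when it is halved in the transcript. Thus $C_j$ is the set of spike trains with the same $\mathcal P^j_{d-1}$-pattern as $Y_j$, and the next report amounts to the $\mathcal P_d^j$-pattern. On each possible $C_j$, apply the inequality
$$\|v\|\,\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le2\|v-v'\|$$
to the vectors of square roots of pattern probabilities. Averaging over $Y_j$ gives $E\chi_{j,d}\le4\,EH_j^2(\mathcal P_d^j)$.

We estimate this by Lemma 5. Let $I=(t,t+\delta]$ be a cell and $\ell=\lambda^8\sqrt\delta$. If $U$ fires in $I$, then $B-U(t)\le\ell$ on $\Omega_j$. Split the range of $B-U(t)$ at dyadic levels $y\in[\varepsilon,\ell]$, on which $\psi^2\lesssim(ny)^{-2}$.

- By (5), a cell of generation $0$ contributes $\lesssim n^{-2}$.
- A later cell belongs to $\mathcal P_d^j$ only if some $Y_i$, $i\neq j$, fires in its parent. On $\Omega_i$ this forces $Y_i(t-\delta)\ge B-\ell$. By (6), the cell contributes $\lesssim kn^{-2}\delta^{p(2)/2}$.

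Since $p(2)<2$,
$$EH_j^2(\mathcal P_d^j)\lesssim n\cdot n^{-2}+\sum_{e=1}^{d^*}kn^{-2}\delta_e^{\,p(2)/2-1}\lesssim n^{-1}+kn^{-p(2)} .$$
Insert this in (12). Couple the transcripts optimally, and sample each network given its transcript. Together with (11), this proves (7). ∎

### 5.2. Volleys above the critical size

**Proof of Lemma 6.** It suffices to prove the claim with $4\gamma$ in place of $\gamma$, for $\gamma<f/4$. Attainability says that $p(q)\le aq+J$, where $a=h-1$ and $J=2-f$ are necessarily nonnegative. By Lemma 3, (3) and the monotonicity of $Q$, there are arbitrarily large integers $L$ such that
$$P\big(R(i,L)\ge L^{-a-2\gamma}\big)\ge L^{-J-\gamma}\qquad(L^2/2\le i\le L^2-1).\tag{13}$$

*Step 1: a tree of intervals.* Take $\ell_0<\min(1,b)$ and put $\ell_d=\ell_0L^{-d}$. Start from a root $[t_0,t_0+\ell_0^2]\subset[T'/2,T']$, and divide each interval repeatedly into $L^2$ equal children.

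Consider an interval of generation $d$ with left endpoint $t$, whose parent has left endpoint $s$. Call it *open* if $t-s\ge\ell_{d-1}^2/2$ and the event
$$\{S(t)-S(u)\ge-\ell_d\text{ for all }u\in[s,t],\quad S(t)-S(s)\ge\ell_{d-1}\}\tag{14}$$
has probability at least $L^{-a-2\gamma}$ given $W$. That probability has the law of $R((t-s)/\ell_d^2,L)$. By (13), we may fix $L$ so that the mean number $\Lambda$ of open children satisfies $\Lambda\ge L^{f-2\gamma}>1$.

Let $\Xi_d$ count the intervals of generation $d$ that are joined to the root by a chain of open intervals. Then $\Xi_{d+1}=\sum_i\mathbf 1_{\{i\text{ open}\}}\Xi_d^{(i)}$, where the $\Xi_d^{(i)}$ are independent copies of $\Xi_d$. Each $\Xi_d^{(i)}$ is independent of whether $i$ is open, because that is decided by increments of $W$ to the left of $i$. Hence
$$E\,\Xi_d=\Lambda^d,\qquad E\,\Xi_{d+1}^2\le\Lambda\,E\,\Xi_d^2+L^4\Lambda^{2d}.$$
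It follows that $E\,\Xi_d^2\le C\Lambda^{2d}$. By the Paley–Zygmund inequality, $P(\Xi_d\ge\Lambda^d/2)\ge c$, with $c>0$ independent of $d$ and $\ell_0$.

Disjoint roots are independent. If $\ell_0$ is small, then with probability as close to one as we wish, uniformly in $d$, some root has $\Xi_d\ge\Lambda^d/2$. Choose $d$ with $\kappa\le\ell_d<L\kappa$. Then $\Lambda^d/2\ge\kappa^{-f+4\gamma}$ for small $\kappa$.

*Step 2: the probability at a counted interval.* Let $t$ be the left endpoint of an interval counted by $\Xi_d$. Given $W$, the events (14) along its chain are independent, so their intersection has probability at least $\kappa^{a+2\gamma}$. On the intersection,
$$S(u)\le S(t)+\ell_d\quad(t_0\le u\le t),\qquad z:=S(t)-S(t_0)\ge\ell_0 .$$
Indeed, the loss allowed at each generation before the last is covered by the gain required at the next one.

By the Gaussian tail bound, at least half of this probability remains if we also require
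$$V(t)-V(t_0)\le\ell_0\sqrt{C_1\log(1/\kappa)},\qquad C_1=2(a+1+2\gamma).$$
Given $W$, consider the density of $S(t_0)$ restricted to the event $\{S\le b-\ell_0/2\text{ on }[0,t_0]\}$. At every $x\le b-\ell_0$ it is at least $c(W)e^{-C_2x^2}$, with $c(W)>0$ and $C_2=2/((1-\rho)T')$. To see this, write it as a Gaussian density times the probability that a bridge stays below $b-\ell_0/2$. The latter probability is nonincreasing in $x$ and positive at $x=b-\ell_0$.

We require $S(t_0)\in[b-z-3\ell_d,\ b-z-2\ell_d]$. On this interval $x^2\le C(W)+2C_1\ell_0^2\log(1/\kappa)$. Take $\ell_0$ so small that $2C_1C_2\ell_0^2\le\gamma$. Given $W$, the increments after $t_0$ are independent of the earlier path. So all our requirements hold with conditional probability at least
$$c'(W)\,\kappa^{a+2\gamma}\cdot\kappa\cdot\kappa^{\gamma}=c'(W)\,\kappa^{h+3\gamma}.$$
They imply $S\le b-\kappa$ on $[0,t]$ and $S(t)\ge b-3L\kappa$. The random constant $c'(W)>0$ depends on the root, but not on $t$ or $\kappa$. Letting first $\kappa$ and then $\ell_0$ tend to zero proves the lemma. ∎

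**Proof of Lemma 7.** Again it suffices to prove the claim with $4\gamma$, for $\gamma<f/4$.

*Step 1: many times with mass near the boundary.* Let $\varphi(t)=\int_0^te^{2v/\theta}dv$. Solving the OU equation gives
$$B-G_1(t)=e^{-t/\theta}\big(b-(W^\circ+V^\circ)(\varphi(t))\big),$$
where
$$V^\circ(\varphi(t))=\int_0^te^{v/\theta}dV_1,\qquad W^\circ(\varphi(t))=\int_0^te^{v/\theta}dW-(B-\mu\theta)(e^{t/\theta}-1).$$
The process $V^\circ$ has the law of $V$ and is independent of $\mathcal G$. On compact intervals, the law of $W^\circ$ is equivalent to that of $W$ and does not depend on $n$. So Lemma 6 applies to $W^\circ$, with $T'=\varphi(T/2)$ and $\kappa=\lambda\varepsilon$.

Put $\ell=\lambda^{10}/n$, and for $t\in n^{-2}\mathbb N$ define
$$m(t)=P_{\mathcal G}\big(X_1\text{ has not fired by time }t,\ X_1(t)\ge B-\ell\big).$$
Call $t\le T/2$ *good* if $m(t)\ge n^{-h-2\gamma}$. Use Lemma 1(b) with $m=1$, and round the times given by Lemma 6 down to the grid. Since $E\,P_{\mathcal G}(\Omega_1^c)$ is negligible, there are at least $n^{f-2\gamma}$ good times with probability tending to one.

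The variable $m(t)$ is a function of $M^\pm$ on $[0,t]$. Let $\sigma_1$ be the first good time, and let $\sigma_{i+1}$ be the first good time not earlier than $\sigma_i+\ell^2$. These are stopping times for $M^\pm$. With probability tending to one, at least $n^{f-3\gamma}$ of them are finite.

*Step 2: from mass near the boundary to atoms.* Started anywhere in $[B-\ell,B]$, a Stein neuron fires within time $\ell^2$ with probability at least a constant. This follows from the central limit theorem, since $n\ell\to\infty$ and the drift contributes $O(\ell^2)$.

Because $B>0$, the spike occurs at an excitatory jump. The path of $X_1$ depends only on $N_1^++M^+$ and $N_1^-+M^-$. Given these, each excitatory jump belongs to $M^+$ with probability $\rho+o(1)$. Hence the neuron fires within time $\ell^2$, at a jump of $M^+$, with probability at least some $c>0$.

Let $\Phi_i\in[0,1]$ be the fraction of the mass $m(\sigma_i)$ whose first spike occurs at a jump of $M^+$ in $(\sigma_i,\sigma_i+\ell^2]$. It is determined by $M^\pm$ up to time $\sigma_i+\ell^2$. Given $M^\pm$ up to $\sigma_i$, its mean is at least $c$, so $\Phi_i\ge c/2$ with conditional probability at least $c/2$. By comparison with Bernoulli trials, this happens in at least $n^{f-4\gamma}$ windows with probability tending to one.

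Outside a negligible event, every window contains at most $\lambda^{21}$ jumps of $M^+$. Each successful window therefore contains an atom of $\nu$ of mass at least $(c/2)\lambda^{-21}n^{-h-2\gamma}\ge n^{-h-4\gamma}$. ∎

**Proof of Theorem 2.** *Upper bounds.* For a cell $I$ of generation $d^*$, put $w(I)=P_{\mathcal G}(\Omega_1,\ X_1\text{ fires in }I)$. Lemma 1(a), (4) with $y=\lambda^8/n$, and Lemma 2 give
$$\sum_IE\,w(I)^q\lesssim n^{2-q-p(q)}=n^{-\zeta(q)} .$$
Given $\mathcal G$, the number of indices $j$ for which $\Omega_j$ holds and $X_j$ fires in $I$ is binomial with parameters $k$ and $w(I)$. It reaches an integer $v\ge2$ with probability at most $\min\{1,(ekw(I)/v)^v\}$. For fixed $q\in[1,v]$ this is at most $(ekw(I)/v)^q$. Thus, up to a negligible term,
$$P(K_n\ge v)\lesssim(k/v)^q\,n^{-\zeta(q)} .$$
For (a), take $v=m$ and a maximizer $q$ in the definition of $\alpha_m$. For (b), take $q=q_*$ and $v=\lceil n^\beta\rceil$ with $\beta>\max(\alpha-\alpha_*,0)$.

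*Lower bounds.* Given $\mathcal G$, the first spike times are $k$ independent samples from $\nu$. We shall use that $\zeta(q)\le q-1$ on $[0,1]$.

For (b), let $\alpha>h>\alpha_*$. Then $f=\inf_{q\ge0}(hq-\zeta(q))$ is positive, so $(h,f)$ is attainable. By Lemma 7, $\nu$ has an atom of mass at least $n^{-h-\gamma}$ with probability tending to one. For small $\gamma$, binomial concentration gives $K_n\ge n^{\alpha-h-2\gamma}$ with probability tending to one. Now let $h\downarrow\alpha_*$ and $\gamma\downarrow0$.

For (a), let $\alpha>\alpha_m$, and let $s$ be the slope of a supporting line of the concave function $\zeta$ at $m$.

- If $s\le\alpha$, take $h=\alpha$ and $f=\inf_{0\le q\le m}(\alpha q-\zeta(q))>0$.
- If $s>\alpha$, take $h=s$ and $f=sm-\zeta(m)$.

In both cases $(h,f)$ is attainable, $h\ge\alpha$ and $f>m(h-\alpha)$. Each atom given by Lemma 7 receives at least $m$ samples with conditional probability at least $n^{m(\alpha-h-\gamma)+o(1)}$.

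Multinomial counts $\xi_i$ satisfy $P(\xi_i\le x_i\text{ for all }i)\le\prod_iP(\xi_i\le x_i)$ [16]. The conditional probability that no atom receives $m$ samples is therefore at most
$$\exp\big(-n^{f-\gamma+m(\alpha-h-\gamma)+o(1)}\big),$$
which tends to zero for small $\gamma$. ∎

**Proof of Theorem 1.** Since $\alpha_2<1$, the bound (7) gives $\Delta_n\to0$ for $\alpha<\alpha_2$. Letting $n\to\infty$ in (11) with $k=2$ shows that two OU neurons almost surely never fire together. Hence $\Delta_n\ge P(K_n\ge2)$, which tends to one for $\alpha>\alpha_2$ by Theorem 2(a). ∎

## 6. Application to neural network modeling

### 6.1. Firing order and synchrony

The parameter $n$ is the inverse size of a postsynaptic potential. In the model of Section 2, the diffusion limit preserves the whole marked spike train for networks of up to about $n^{\alpha_2}$ neurons. The exponent does not depend on the leak, the mean input, the boundary or the reset value. It decreases from $1$ to $1/2$ as $\rho$ increases from $0$ to $1$, and it equals $3/4$ at $\rho=1/2$.

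Beyond this size, the Stein network has exact coincidences that the OU network lacks. They involve at most $m_*$ neurons while $\alpha<\alpha_*$. For $\alpha>\alpha_*$, a single shared input event triggers a fraction $n^{-\alpha_*+o(1)}$ of the population, although the neurons do not interact.

### 6.2. Discussion

Our results identify exponents, and they do not describe the critical windows around them. For $m\ge3$, the threshold $\alpha_m$ is characterized through $p$ but is not given in closed form. The obstruction in Theorem 1 concerns the set-valued marks of [1]. If ties were broken at random, the firing order might remain accurate in larger networks, and we leave this question open. Overlapping clusters and direct interactions are also not treated.

## Appendix A. Proofs of Sections 2 and 3

**Proof of Lemma 1.** By [17], a unit rate Poisson process $N$ and a Wiener process $\beta$ can be coupled so that, for given $u\ge2$,
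$$P\Big(\sup_{s\le u}|N(s)-s-\beta(s)|>C\log u+x\Big)\le Ce^{-cx}.$$
Apply this independently to each Poisson input on each block, with $x=\lambda^2$. The $O(\lambda^3)$ blocks give a total error $O(\lambda^5/n)$. Removing the extra variance $\mu/n$ of $N_j^+/n$ costs $O(\lambda/n)$ outside a negligible event. The modulus bound for $S_j$ follows from Gaussian tails and a union bound over a grid of mesh $n^{-4}$.

While $U\in[B-b/2,B]$, its drift is bounded. On $\Omega_j$, its increment over a time $u\le3\tau$ spent in that range is therefore at most $2\lambda\sqrt u+\varepsilon/2=o(1)$ in absolute value. So it cannot rise from $B-b/2$ to $B-b/4$ within time $3\tau$. This proves (a), and it shows that $U$ has at most $T\lambda^3$ spikes.

For (b), use variation of constants. Replacing $Z_j$ by $S_j$ costs at most $2\lambda^6/n$. Each overshoot, and each replacement of $s_i$ by $l_i$, costs $O(1/n)$. ∎

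**Proof of Lemma 2.** As in [8], we concatenate scales. For $L\ge2$, put
$$R_L=R(L^2-1,L-1),\qquad p_L(q)=-\log_LE\,R_L^q .$$
The Markov property, monotonicity in the starting point and scaling give
$$R_{LL'}\ge R_L\,R'_{L'},\tag{15}$$
where $R'_{L'}$ is an independent copy of $R_{L'}$. By Fekete's lemma, $p_L(q)$ converges to $\inf_Lp_L(q)$. The limit is finite, nonnegative, nondecreasing and concave, hence continuous on $(0,\infty)$. By (3), it equals $p(q)$.

For an integer $m$, $E\,Q(t)^m$ is the probability that $S_1,\dots,S_m$ all stay above $-1$ on $[0,t]$. The reflection principle gives $p(1)=1$. For $m=2$, a linear map turns the quadrant into a wedge of angle $\vartheta=\arccos(-\rho)$. Planar Brownian motion stays in such a wedge up to time $t$ with probability of order $t^{-\pi/(2\vartheta)}$ [9]. This gives $p(2)$.

The process $W$ rises arbitrarily steeply with positive probability, so $R_L$ has essential supremum $1$. Hence $p(q)/q\le p_L(q)/q\to0$.

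Finally, the vectors $2^{-i}(S_1,\dots,S_m)(4^i)$ form a stationary Gaussian autoregression with coefficient $1/2$. By Nelson's hypercontractive inequality [18], its transition operator has norm one from $L^2$ to $L^5$. Survival up to time $4^d$ forces the chain to lie in $[-1,\infty)^m$ at the steps $1,\dots,d$. Let $\omega_m$ be the stationary measure of this set. Hölder's inequality gives $E\,Q(4^d)^m\le\omega_m^{3d/10}$. Since $\omega_m\to0$, we obtain $p(m)\to\infty$. ∎

**Proof of Lemma 3.** We first find an integer $L_0$ such that
$$p_{L_0}(q)\le(a+\gamma)q+J+\gamma/2\qquad(q\ge0).$$
Fix $q_1>J/\gamma$. For large $L_0$ we have $p_{L_0}(q_1)\le(a+\gamma)q_1$. Concavity and $p_{L_0}(0)=0$ then give the bound for $q\ge q_1$. On $[0,q_1]$, it follows from convergence on a fine finite grid and monotonicity.

Cramér's theorem [19] states that, for independent and identically distributed real variables $\xi_i$,
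$$\frac1d\log P(\xi_1+\dots+\xi_d\ge dx)\to\inf_{q\ge0}\big(\log Ee^{q\xi_1}-qx\big).$$
Apply it to copies of $\log R_{L_0}$, with $x=-(a+\gamma)\log L_0$. By (15), $Q(L_0^{2d}-1)$ dominates a product of $d$ independent copies of $R_{L_0}$. So $L=L_0^d$ has the required property for all large $d$. ∎
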